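\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pb}{\mathcal{P}_b}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\le_{\rm cx}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Gradient Flows Without the Normalization Constant]{Gradient Flows Without the Normalization Constant: Unbiased Estimation, Data Processing and the Kullback--Leibler Divergence}
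\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sampling, gradient flow, normalization constant, data processing inequality, unbiased estimation, variational inference.}

\begin{abstract}
A gradient flow can serve as a sampler only if it can be run from an unnormalized target density. Chen, Huang, Huang, Reich and Stuart proved that the Kullback--Leibler (KL) divergence is the only $f$-divergence whose flow is unchanged when the target is rescaled, and Crucinio proved the same for Bregman divergences. We drop the assumption of an integral form. We also weaken the requirement: we ask only that some randomized algorithm estimate the energy increments, or the vector field of the flow, without bias from at most $k$ queries to the unnormalized target.

For every $k$ we determine all such divergences among those satisfying the data processing inequality, with no regularity assumption. They are the multiples of the KL divergence if the queries return the score and its derivatives, or if $k=1$, or if the divergence is additive on products. With $k\ge2$ density queries there are others; for example, an $f$-divergence qualifies exactly when $f(x)$ is a multiple of $x\log x$ plus a polynomial of degree at most $k$. On $n$-fold products, each of the divergences we find either grows exponentially in $n$ or equals a multiple of the KL divergence up to $O(\sqrt n)$.
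\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Context}
We consider sampling from a density $\pi=\gamma/Z$ on $\R^d$, where $\gamma$ can be evaluated but its integral $Z$ is unknown. Many samplers follow a gradient flow of an energy $\rho\mapsto D[\rho\Vert\pi]$. Nearly all of them use
\[
\KL[\rho\Vert\pi]=\int\rho\log\frac{\rho}{\pi}\,\dd\theta .
\]
Chen, Huang, Huang, Reich and Stuart \cite[Theorem 2.1]{CHHRS} gave a reason for this. Let $D_f[\rho\Vert\pi]=\int\pi f(\rho/\pi)\,\dd\theta$, with $f\in C^1$ and $f(1)=0$. They showed that if
\begin{equation}\label{eq:old}
D_f[\rho\Vert c\pi]-D_f[\rho\Vert\pi]\ \text{ is independent of $\rho$, for all $c>0$ and all $\pi$,}
\end{equation}
then $D_f$ is a multiple of $\KL$.

Condition \eqref{eq:old} concerns one formula for the energy, and it does not settle which energies can be used without knowing $Z$. Every divergence can be made to satisfy it by normalizing the second argument. The R\'enyi divergences satisfy it as they are usually written, although their flows involve the reciprocal of an integral of the target. In the other direction, the chi-squared divergence violates \eqref{eq:old}, and yet
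\begin{equation}\label{eq:chi}
\chi^2[\rho\Vert\pi]=\E\Bigl[\frac{w(\theta_2)}{w(\theta_1)}\Bigr]-1,\qquad w=\frac{\gamma}{\rho},\quad \theta_1,\theta_2\sim\rho\ \text{independent},
\end{equation}
so two evaluations of $\gamma$ estimate it without bias. We therefore ask which divergences can be handled, by any unbiased method, with a bounded number of evaluations of $\gamma$ or of its score $\nabla\log\gamma$.

\subsection{Literature Review}

\subsubsection{Normalization and Gradient Flows}
The theorem of \cite{CHHRS} also appears in \cite{CHHRS2}. The closest later work is by Crucinio \cite{Cru}, who proved its analogue for separable Bregman divergences. She also studied a relaxation of \eqref{eq:old} in which rescaling the target may multiply the energy by a constant. Power divergences satisfy this relaxation, so that $Z$ affects only the speed of their flows; see also \cite{YL} and, for the chi-squared divergence, \cite{LWZ}. The kernel Stein discrepancy gives a flow that needs only the score \cite{KAMA}, but it depends on the geometry of $\R^d$ and is not a function of the density ratio.

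\subsubsection{Multi-Sample Objectives}
Variational inference uses several objectives built from a finite set of importance weights. Two examples are the importance weighted bound \cite{BGS} and the log-variance loss \cite{RBNRA}. The first is related to the convex order in \cite{MF}. The second is shown in \cite{SGBHL} to violate data processing. In high dimension, importance weighted bounds gain little over the KL objective \cite{DBSD}, and the usual unbiased gradients of $\alpha$-divergences have exponentially small signal-to-noise ratio \cite{GD}. These works analyze given objectives and estimators. Our aim is to find all objectives that have an estimator.

\subsubsection{Unbiased Estimation and Data Processing}
It is classical that a functional with an unbiased estimator based on $k$ independent samples is a polynomial of degree at most $k$ in the sampled law \cite{Hal,BL}. Frongillo, Kimpara and Waggoner \cite{FKW} used this to characterize losses for discrete generative models that are accessed through samples. Our estimators instead choose their own query points, and they need only estimate differences of the energy. As a result the energy need not be polynomial, and $\KL$ is not. Our first step is the degree bound for decision trees \cite{NS}. The description of data processing by the convex order is due to Blackwell \cite{Bla} and Strassen \cite{Str}. Mu, Pomatto, Strack and Tamuz \cite{MPST} proved that additive divergences satisfying data processing are mixtures of R\'enyi divergences. We work, as they do, with bounded likelihood ratios, but we do not use their theorem.

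\subsection{Our Contributions}
\begin{itemize}
\item We prove that $\KL$ is, up to scaling, the only divergence satisfying data processing that can be handled with a bounded number of score queries. The same holds for one density query, and for any bounded number of density queries if the divergence is additive (Theorem~\ref{thm:KL}). No integral form, differentiability or continuity is assumed.
\item We derive this from an exact classification, for every number of queries of either type (Theorem~\ref{thm:class}).
\item We list the $f$-divergences and Bregman divergences that can be handled with $k$ density queries (Propositions~\ref{prop:f} and~\ref{prop:B}). The case $k=1$ contains \cite[Theorem 2.1]{CHHRS} and, for Lebesgue densities, \cite[Proposition 1]{Cru}.
\item We show that the further data processing divergences which appear for $k\ge2$ either approach a multiple of $\KL$ in high dimension or grow exponentially (Theorem~\ref{thm:dich}).
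\item We show that the conclusions persist if only the vector field of the flow must be estimated, or if only nearly Gaussian targets are considered (Propositions~\ref{prop:flow} and~\ref{prop:local}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:energy} gives the definitions and the uniqueness theorem. Section~\ref{sec:class} contains the classification and its consequences, and Section~\ref{sec:flow} applies it to gradient flows. Section~\ref{sec:concl} concludes. The proofs are in four appendices.

\section{Energy Functional}\label{sec:energy}

\subsection{Divergences}
A \emph{bounded pair} $(\rho,\pi)$ consists of two equivalent probability measures, on a Euclidean space of any dimension, such that $\log(\dd\pi/\dd\rho)$ is bounded. A \emph{divergence} is any real-valued function $D[\rho\Vert\pi]$ of bounded pairs with $D[\rho\Vert\rho]=0$. It satisfies \emph{data processing} if $D[K\rho\Vert K\pi]\le D[\rho\Vert\pi]$ for every Markov kernel $K$.

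Let $\M$ be the set of probability measures with compact support in $(0,\infty)$. For $\nu\in\M$, let $Z(\nu)=\int w\,\dd\nu$ and let $J(\nu)$ be the smallest interval containing the support. We write $\nu_m\to\nu$ if $\nu_m$ converges weakly to $\nu$ and the endpoints of $J(\nu_m)$ converge to those of $J(\nu)$. This convergence is metrizable. We write $\nu\cx\nu'$ if $\int g\,\dd\nu\le\int g\,\dd\nu'$ for all convex $g$.

We call $D$ a \emph{ratio divergence} if $D[\rho\Vert\pi]=\Psi(\nu)$ depends only on the law $\nu$ of $\dd\pi/\dd\rho$ under $\rho$. Every $\nu\in\M$ with mean one arises in this way, from the pair $(\nu,w\nu)$. We extend $\Psi$ to $\M$ by making it invariant under the dilations $w\mapsto cw$. Then
\[
D[\rho\Vert\gamma/Z]=\Psi(\text{law of $\gamma/\rho$ under $\rho$}).
\]
We call $D$ \emph{continuous} if $\Psi$ is. Every $f$-divergence with continuous $f$ and $f(1)=0$ is a continuous ratio divergence. The next lemma is classical \cite{Bla,Str}; its proof is recalled in Appendix~\ref{app:prelim}.

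\begin{lemma}\label{lem:blackwell}
A divergence satisfies data processing if and only if it is a ratio divergence and $\Psi(\nu)\le\Psi(\nu')$ whenever $\nu\cx\nu'$. In that case $\Psi\ge0$.
\end{lemma}

We call a divergence \emph{admissible} if it satisfies data processing or is a continuous ratio divergence.

\subsection{Normalization-Free Energies}
Fix any dimension $d\ge1$. Let $\N$ be the standard Gaussian density on $\R^d$, and let $C_b^\infty$ be the space of smooth functions that are bounded together with each derivative. Set
\[
\Gamma=\{e^\phi\N:\phi\in C_b^\infty\},\qquad Z_\gamma=\int\gamma\,\dd\theta,\qquad \bar\gamma=\gamma/Z_\gamma,\qquad \Pb=\{\bar\gamma:\gamma\in\Gamma\}.
\]
A \emph{density query} at $\theta$ returns the germ of $\gamma$ at $\theta$, and so its value and all its derivatives. A \emph{score query} returns the germ of $\nabla\log\gamma$. An \emph{algorithm with $k$ queries}, $k\ge1$, draws a random seed whose law does not depend on $\gamma$. It then makes at most $k$ queries, each chosen from the seed and the earlier answers, and outputs a real number. A functional $G:\Gamma\to\R$ is \emph{estimable with $k$ queries} if some such algorithm has integrable output with mean $G(\gamma)$ for every $\gamma\in\Gamma$. These functionals form a vector space: to estimate a sum, select one term at random and rescale its estimate.

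\begin{definition}\label{def:free}
A divergence $D$ is \emph{normalization-free with $k$ density (score) queries} if, for all $\rho,\rho'\in\Pb$, the increment
\[
\gamma\mapsto D[\rho\Vert\bar\gamma]-D[\rho'\Vert\bar\gamma]
\]
is estimable with $k$ density (score) queries.
\end{definition}

The algorithm may depend arbitrarily on $\rho$ and $\rho'$, and its variance may be infinite. We use increments because a term that depends only on the target has no effect on a gradient flow.

\begin{remark}\label{rem:old}
Condition \eqref{eq:old} implies Definition~\ref{def:free} with one density query. Under \eqref{eq:old} the increment equals $\int\gamma\,[f(\rho/\gamma)-f(\rho'/\gamma)]\,\dd\theta$, and importance sampling with one point $\theta\sim\N$ estimates this integral.
\end{remark}

\subsection{Uniqueness of the KL Divergence}

\begin{theorem}\label{thm:KL}
For a divergence $D$ satisfying data processing, the following are equivalent:
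\begin{enumerate}
\item[(a)] $D=a\,\KL$ for some $a\ge0$;
\item[(b)] $D$ is normalization-free with one density query;
\item[(c)] $D$ is normalization-free with $k$ score queries, for some $k<\infty$;
\item[(d)] $D$ is normalization-free with $k$ density queries, for some $k<\infty$, and $D[\rho\otimes\rho\Vert\pi\otimes\pi]=2D[\rho\Vert\pi]$ for all bounded pairs.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:KL}. By (d), no bounded number of queries suffices for $\KL[\pi\Vert\rho]$, or for a R\'enyi divergence of order $\alpha\in(0,\infty]\setminus\{1\}$, even though the latter satisfies \eqref{eq:old}.

\begin{remark}
The hypotheses cannot be dropped. By \eqref{eq:chi}, one query cannot be replaced by two in (b), and additivity is needed in (d). The log-variance loss $\Var_\rho(\log(\rho/\pi))$ satisfies (c) and (d) with $k=2$, by Theorem~\ref{thm:class} below. So data processing is needed.

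A bound on the \emph{expected} number of queries would not be enough. Let $f\in C^1$, and let $\hat D_n$ be the value of the associated $\Psi$ at the empirical law of $n$ independent weights $\gamma(\theta_i)/\rho(\theta_i)$, $\theta_i\sim\rho$. Then $\hat D_1=0$ and $\E|\hat D_n-D_f|=O(n^{-1/2})$. Following \cite{RG}, draw $l\ge0$ with probability $p_l=3\cdot4^{-l-1}$ and output $(\hat D_{2^{l+1}}-\hat D_{2^l})/p_l$. This estimator is integrable and unbiased, and it uses three queries on average.
\end{remark}

\section{Classification of Normalization-Free Energies}\label{sec:class}

\subsection{General Divergences}
For a symmetric function $F$ on $(0,\infty)^k$ and $\nu\in\M$, write
\[
F_\nu(w)=\int F(w,w_2,\dots,w_k)\,\dd\nu(w_2)\cdots\dd\nu(w_k).
\]

\begin{theorem}\label{thm:class}
Let $D$ be an admissible divergence and let $k\ge1$.
\begin{enumerate}
\item[(i)] $D$ is normalization-free with $k$ density queries if and only if
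\begin{equation}\label{eq:rep}
\Psi(\nu)=a\log Z(\nu)+\int F\,\dd\nu^{\otimes k},\qquad\nu\in\M,
\end{equation}
for some $a\in\R$ and some continuous symmetric $F:(0,\infty)^k\to\R$ satisfying
\begin{equation}\label{eq:hom}
F(1,\dots,1)=0,\qquad F(cw_1,\dots,cw_k)=F(w_1,\dots,w_k)-a\log c\quad(c>0).
\end{equation}
For given $k$, the pair $(a,F)$ is unique.
\item[(ii)] $D$ is normalization-free with $k$ score queries if and only if, in addition, $F$ is a polynomial of total degree at most $k$ in $\log w_1,\dots,\log w_k$.
\item[(iii)] A divergence of the form \eqref{eq:rep} satisfies data processing if and only if $F_\nu$ is convex for every $\nu\in\M$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:class}. In terms of densities, \eqref{eq:rep} reads
\begin{equation}\label{eq:rep2}
D[\rho\Vert\bar\gamma]=a\log Z_\gamma+\E F\Bigl(\frac{\gamma(\theta_1)}{\rho(\theta_1)},\dots,\frac{\gamma(\theta_k)}{\rho(\theta_k)}\Bigr),\qquad\theta_i\sim\rho\ \text{independent}.
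\end{equation}
So whenever some algorithm with $k$ density queries exists, there is one that evaluates only $\gamma$ itself, at $k$ points chosen in advance.

The KL divergence has $F=-\log w_1$. The gap of the importance weighted bound has $F=-\log(\frac1k\sum_iw_i)$. The log-variance loss has $F=\frac12\log^2(w_1/w_2)$.

\subsection{$f$-Divergences and Bregman Divergences}

\begin{proposition}\label{prop:f}
Let $f:(0,\infty)\to\R$ be continuous, with $f(1)=0$. Then $D_f$ is normalization-free with $k$ density queries if and only if
\begin{equation}\label{eq:f}
f(x)=a\,x\log x+\sum_{j=0}^kc_jx^j
\end{equation}
for real constants $a,c_j$. It is normalization-free with $k$ score queries if and only if it is a multiple of $\KL$.
\end{proposition}
An affine $f$ with $f(1)=0$ gives $D_f=0$. By Remark~\ref{rem:old}, the case $k=1$ therefore gives \cite[Theorem 2.1]{CHHRS}, for $f$ that is only continuous.

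For $\Phi\in C^1(0,\infty)$, the Bregman divergence is $B_\Phi[\rho\Vert\pi]=\int[\Phi(\rho)-\Phi(\pi)-\Phi'(\pi)(\rho-\pi)]\,\dd\theta$. In general it is not a ratio divergence, and the integral may diverge. We therefore read Definition~\ref{def:free} with $\rho-\rho'$ compactly supported. The increment is then $\int[\Phi(\rho)-\Phi(\rho')-\Phi'(\bar\gamma)(\rho-\rho')]\,\dd\theta$.

\begin{proposition}\label{prop:B}
$B_\Phi$ is normalization-free with $k$ density queries if and only if
$\Phi'(s)=a\log s+\sum_{j=0}^{k-1}c_js^{-j}$ for real constants $a,c_j$.
\end{proposition}
For $k=1$ only multiples of $\KL$ remain. The Itakura--Saito divergence, $\Phi=-\log$, needs exactly two queries. Both propositions are proved in Appendix~\ref{app:cons}.

\subsection{Behavior in High Dimension}
Write $\TV(\rho,\pi)=1-\int\min(\dd\rho,\dd\pi)$ for the total variation distance.

\begin{theorem}\label{thm:dich}
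Let $D$ satisfy data processing and be normalization-free with $k$ density queries. Let $a$ be as in \eqref{eq:rep}. Then exactly one of the following holds.
\begin{enumerate}
\item[(I)] We have $a\ge0$ and, for all bounded pairs,
\[
\bigl|D[\rho\Vert\pi]-a\,\KL[\rho\Vert\pi]\bigr|\le\frac{ak^2}{2}\,\Var_\rho\Bigl(\log\frac{\dd\pi}{\dd\rho}\Bigr)^{1/2}.
\]
\item[(II)] There are $c,C>0$ such that, for all bounded pairs,
\[
D[\rho\Vert\pi]\ge\frac{c}{1-\TV(\rho,\pi)}-C.
\]
\end{enumerate}
For every bounded pair with $\rho\ne\pi$, the value $D[\rho^{\otimes n}\Vert\pi^{\otimes n}]$ is $an\,\KL[\rho\Vert\pi]+O(\sqrt n)$ in case (I), and it grows at least exponentially in $n$ in case (II).
\end{theorem}
The proof is in Appendix~\ref{app:KL}. In particular, no nonzero bounded divergence satisfying data processing is normalization-free.

\begin{remark}
The chi-squared divergence falls under (II). The importance weighted gaps lie between $0$ and $\KL$, so they fall under (I), in agreement with \cite{DBSD}. The order $\sqrt n$ is optimal. For $k=2$ the gap equals $\KL-\E\log\cosh(\frac12\log(w_1/w_2))$, and on $n$-fold products the last term has order $\sqrt n$ by the central limit theorem.
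\end{remark}

\section{Gradient Flow}\label{sec:flow}

\subsection{Flow Equation}
A sampler needs the vector field of the flow, not the values of the energy. We show that this gives no extra freedom. Say that $D$ has \emph{first variation} $\psi_{\rho,\pi}$ if
\[
\frac{\dd}{\dd t}D[\rho+t\sigma\Vert\pi]\Big|_{t=0}=\int\psi_{\rho,\pi}\,\sigma\,\dd\theta
\qquad\text{for all }\rho,\pi\in\Pb,\ \sigma\in\Pb-\Pb .
\]
The flows in \cite{CHHRS} are driven by a field $\mathcal A_\rho\psi_{\rho,\pi}$, where the linear operator $\mathcal A_\rho$ is set by the metric and does not involve the target. The Fisher--Rao growth rate, the preconditioned Wasserstein velocity and the Stein velocity are, respectively,
\[
-(\psi-\E_\rho\psi),\qquad -P(\theta,\rho)\nabla\psi,\qquad -\int\kappa(\theta,\theta',\rho)\rho(\theta')\nabla\psi(\theta')\,\dd\theta'.
\]
The first operator annihilates only constants. So does the second if $P\succ0$. So does the third, on $C^1$ functions with bounded gradient, if $\kappa$ is bounded and integrally strictly positive definite.

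\begin{proposition}\label{prop:flow}
Let $D$ be admissible and have a first variation. For each $\rho\in\Pb$, let $\mathcal A_\rho$ be a linear map from a vector space containing all the $\psi_{\rho,\pi}$ to scalar or vector fields on $\R^d$, and suppose it annihilates only constants. Suppose that, for all $\rho$ and $\theta$, each component of $\gamma\mapsto(\mathcal A_\rho\psi_{\rho,\bar\gamma})(\theta)$ is estimable with $k$ density (score) queries. Then $D$ is normalization-free with $k$ density (score) queries.
\end{proposition}
The proof is in Appendix~\ref{app:cons}. Combined with Theorem~\ref{thm:KL}, it shows the following for each of these metrics: if the flow of a data processing divergence can be estimated without bias from boundedly many score evaluations, then it is the KL flow, run at a constant speed.

\subsection{Mean-Field Dynamics}
Conversely, let $D$ have the form \eqref{eq:rep} with $F\in C^2$. Let $w=\gamma/\rho$ have law $\nu$ under $\rho$. Differentiating \eqref{eq:rep2} gives $\psi=k(F_\nu(w)-wF_\nu'(w))$. The Wasserstein gradient flow therefore corresponds, formally, to the mean-field equation
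\[
\frac{\dd\theta_t}{\dd t}=k\,w_t(\theta_t)^2F_{\nu_t}''\bigl(w_t(\theta_t)\bigr)\,\nabla\log\frac{\gamma}{\rho_t}(\theta_t),
\]
where $\rho_t$ is the law of $\theta_t$. This is the KL velocity multiplied by a scalar mobility. One query at $\theta_t$, and $k-1$ queries at independent draws from $\rho_t$, estimate it without bias. By Theorem~\ref{thm:class}(iii), data processing makes the mobility nonnegative.

\subsection{Nearly Gaussian Targets}
The restrictions above are not caused by difficult targets. For an integer $m\ge0$ and $\eta>0$, let $\Gamma_{m,\eta}=\{e^\phi\N\in\Gamma:\|\phi\|_{C^m}<\eta\}$. For $m\ge2$ and small $\eta$ these targets are strongly logconcave, and $Z_\gamma$ is known within a factor $e^{\eta}$.

\begin{proposition}\label{prop:local}
Let $D$ be admissible, and fix $m$ and $\eta$. Suppose that Definition~\ref{def:free} holds with unbiasedness required only for $\gamma\in\Gamma_{m,\eta}$. Then $D$ is normalization-free with the same number and type of queries.
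\end{proposition}
The proof is in Appendix~\ref{app:cons}.

\section{Conclusions}\label{sec:concl}

\subsection{Summary}
We have determined the admissible divergences whose increments can be estimated without bias from $k$ queries to an unnormalized target. Under data processing, access to the score leaves only the KL divergence, for every $k$. Access to the density allows more as soon as $k\ge2$. On high-dimensional products, each of the new energies is either asymptotic to a multiple of $\KL$ or exponentially large.

\subsection{Open Technical Problems}
\begin{enumerate}
\item Our results concern exact unbiasedness. For a divergence outside the classification, how small can the bias be made with $k$ queries?
\item Apart from Proposition~\ref{prop:B}, we do not treat energies that use the geometry of $\R^d$, such as Stein discrepancies. Can the affine invariant ones be classified?
\item How do the convergence rates of the flows in Section~\ref{sec:flow} depend on $F$?
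\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BL} P.~J. Bickel and E.~L. Lehmann, \emph{Unbiased estimation in convex families}, Ann. Math. Statist., 40 (1969).
\bibitem{Bla} D.~Blackwell, \emph{Equivalent comparisons of experiments}, Ann. Math. Statist., 24 (1953).
\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, 1995.
\bibitem{BGS} Y.~Burda, R.~Grosse, and R.~Salakhutdinov, \emph{Importance weighted autoencoders}, ICLR, 2016.
\bibitem{CHHRS} Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart, \emph{Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance}, arXiv:2302.11024, 2023.
\bibitem{CHHRS2} Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart, \emph{Sampling via gradient flows in the space of probability measures}, arXiv:2310.03597, 2023.
\bibitem{Cru} F.~R. Crucinio, \emph{A note on the unique properties of the Kullback--Leibler divergence for sampling via gradient flows}, arXiv:2507.04330, 2025.
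\bibitem{DBSD} K.~Daudel, J.~Benton, Y.~Shi, and A.~Doucet, \emph{Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics}, arXiv:2210.06226, 2022.
\bibitem{FKW} R.~Frongillo, D.~Kimpara, and B.~Waggoner, \emph{Proper losses for discrete generative models}, arXiv:2211.03761, 2022.
\bibitem{GD} T.~Geffner and J.~Domke, \emph{On the difficulty of unbiased alpha divergence minimization}, ICML, 2021.
\bibitem{Hal} P.~R. Halmos, \emph{The theory of unbiased estimation}, Ann. Math. Statist., 17 (1946).
\bibitem{KAMA} A.~Korba, P.-C. Aubin-Frankowski, S.~Majewski, and P.~Ablin, \emph{Kernel Stein discrepancy descent}, ICML, 2021.
\bibitem{LWZ} M.~Lindsey, J.~Weare, and A.~Zhang, \emph{Ensemble Markov chain Monte Carlo with teleporting walkers}, SIAM/ASA J. Uncertain. Quantif., 10 (2022).
\bibitem{MF} P.-A. Mattei and J.~Frellsen, \emph{Uphill roads to variational tightness: monotonicity and Monte Carlo objectives}, arXiv:2201.10989, 2022.
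\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, \emph{From Blackwell dominance in large samples to R\'enyi divergences and back again}, Econometrica, 89 (2021).
\bibitem{NS} N.~Nisan and M.~Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity, 4 (1994).
\bibitem{RG} C.-H. Rhee and P.~W. Glynn, \emph{Unbiased estimation with square root convergence for SDE models}, Oper. Res., 63 (2015).
\bibitem{RBNRA} L.~Richter, A.~Boustati, N.~N\"usken, F.~J.~R. Ruiz, and \"O.~D. Akyildiz, \emph{VarGrad: a low-variance gradient estimator for variational inference}, NeurIPS, 2020.
\bibitem{SGBHL} S.~Sanokowski, L.~Gruber, C.~Bartmann, S.~Hochreiter, and S.~Lehner, \emph{Rethinking losses for diffusion bridge samplers}, arXiv:2506.10982, 2025.
\bibitem{SS} M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.
\bibitem{Str} V.~Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist., 36 (1965).
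\bibitem{YL} M.~Yi and S.~Liu, \emph{Bridging the gap between variational inference and Wasserstein gradient flows}, arXiv:2310.20090, 2023.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}
Throughout the appendices $r=k+1$ and $[r]=\{1,\dots,r\}$. We write $h_I=\sum_{j\in I}h_j$, and $\Delta_h g(x)=g(x+h)-g(x)$. We use the standard fact that a continuous function on an interval, or on $\R^n$, with $\Delta_h^{l+1}g=0$ for all $h$ is a polynomial of total degree at most $l$.

\subsection{Proof of Lemma~\ref{lem:blackwell}}
Assume data processing. The map $w=\dd\pi/\dd\rho$ sends $(\rho,\pi)$ to $(\nu,w\nu)$, and the conditional law of $\theta$ given $w$ under $\rho$ sends it back. So $D$ is a ratio divergence. Let $\nu\cx\nu'$; after a dilation both have mean one. By Strassen's theorem \cite{Str} there are $W\sim\nu$ and $W'\sim\nu'$ with $\E[W'|W]=W$. The conditional law of $W$ given $W'$ sends $(\nu',w\nu')$ to $(\nu,w\nu)$. Hence $\Psi(\nu)\le\Psi(\nu')$. Taking $\nu=\delta_1$ gives $\Psi\ge0$. Conversely, a Markov kernel replaces the density ratio by a conditional expectation of it, which is smaller in the convex order. \qed

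\subsection{The Cancellation Identity}
We call $\phi_1,\dots,\phi_r\in C_b^\infty$ \emph{separated for density queries} if their closed supports are pairwise disjoint. We call them \emph{separated for score queries} if the closed supports of their gradients are pairwise disjoint. Given $\gamma\in\Gamma$, put $\gamma_I=\gamma e^{\phi_I}$ for $I\subset[r]$.

\begin{lemma}\label{lem:cancel}
If $G$ is estimable with $k$ queries and $\phi_1,\dots,\phi_r$ are separated for that type of query, then $\sum_{I\subset[r]}(-1)^{|I|}G(\gamma_I)=0$. Unbiasedness is needed only at the targets $\gamma_I$.
\end{lemma}
\begin{proof}
Fix the seed. A point lies in at most one of the $r$ closed supports, so the answer to a query depends on $I$ through at most one of the bits $\mathbf 1_{j\in I}$. Hence the output, as a function of $I$, is computed by a decision tree of depth at most $k<r$. Its leaves partition $\{0,1\}^r$ into subcubes of positive dimension. On each of them the output is constant and the signs $(-1)^{|I|}$ sum to zero. Now take expectations over the seed.
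\end{proof}

A normalization-free divergence therefore satisfies
\begin{equation}\label{eq:R}
\sum_{I\subset[r]}(-1)^{|I|}\bigl(D[\rho\Vert\bar\gamma_I]-D[\rho'\Vert\bar\gamma_I]\bigr)=0
\end{equation}
for separated $\phi_j$. We call the data in \eqref{eq:R} \emph{simple} if $\rho/\N$, $\rho'/\N$, $\gamma/\N$ and the $\phi_j$ depend only on the first coordinate $\theta^{(1)}$, and are constant when it lies outside a compact interval. The proofs of necessity in Theorem~\ref{thm:class}(i) and (ii) use only \eqref{eq:R} for simple data.

\section{Proof of the Classification}\label{app:class}
In Sections~\ref{ss:disc}--\ref{ss:poly}, $D$ is admissible and satisfies \eqref{eq:R} for simple data separated for density queries. The main task is to show that $\Psi$ differs from a polynomial by a multiple of $\log Z$.

\subsection{Reduction to Finitely Many Cells}\label{ss:disc}
Let $S_n$ be the set of probability vectors in $(0,\infty)^n$. We call the indices \emph{cells}. For $p\in S_n$ and $q\in(0,\infty)^n$, put
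\[
\nu(p,q)=\sum_ip_i\delta_{q_i/p_i},\qquad E(p,q)=\Psi(\nu(p,q)).
\]
The map $(p,q)\mapsto\nu(p,q)$ is continuous, and $Z(\nu(p,q))=\sum_iq_i$. The value $E(p,q)$ is unchanged if we permute the cells, rescale $q$, or merge cells with the same ratio $q_i/p_i$.

Choose probability densities $b_i=\beta_i(\theta^{(1)})\N$, with $\beta_i\ge0$ smooth and supported in $[3i,3i+1]$. For $0<\epsilon<1$, set
\[
\gamma_q^\epsilon=\sum_{i<n}q_ib_i+q_n\bigl((1-\epsilon)b_n+\epsilon\N\bigr)\in\Gamma .
\]
Then $\gamma_p^\epsilon\in\Pb$. Let $\nu^\epsilon(p,q)$ be the law of $\gamma_q^\epsilon/\gamma_p^\epsilon$ under $\gamma_p^\epsilon$. We have
\begin{equation}\label{eq:approx}
\nu^{\epsilon_m}(p,q^m)\to\nu(p,q)\qquad\text{if }\epsilon_m\to0\text{ and }q^m\to q.
\end{equation}
Indeed, the ratio tends to $q_i/p_i$ where $b_i>0$, and $\gamma_p^{\epsilon_m}\to\sum_ip_ib_i$ in $L^1$. This gives weak convergence. The ratio is everywhere a convex combination of the numbers $q^m_i/p_i$, so the endpoints converge too.

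Let $h_1,\dots,h_r\in\R^n$ have disjoint supports that avoid the cell $n$, and let all $q+h_I$ be positive. The functions $\phi_j=\log(\gamma^\epsilon_{q+h_j}/\gamma_q^\epsilon)$ have disjoint supports, and $\gamma_q^\epsilon e^{\phi_I}=\gamma^\epsilon_{q+h_I}$. So \eqref{eq:R} gives, for $p,p'\in S_n$,
\begin{equation}\label{eq:Reps}
\sum_{I\subset[r]}(-1)^{|I|}\bigl[\Psi(\nu^\epsilon(p,q+h_I))-\Psi(\nu^\epsilon(p',q+h_I))\bigr]=0.
\end{equation}

\subsection{Automatic Continuity}

\begin{lemma}\label{lem:cont}
$\Psi$ is continuous at every finitely supported law.
\end{lemma}
\begin{proof}
We need only treat the case where $D$ satisfies data processing. By dilation invariance we may work with laws of mean one. Put $C_\nu(t)=\int|w-t|\,\dd\nu$. Then $C_\nu(t)\ge|1-t|$, with strict inequality exactly when $t$ is interior to $J(\nu)$. Also $\nu\cx\nu'$ if and only if $C_\nu\le C_{\nu'}$ \cite[Section 3.A]{SS}.

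Write $\nu\prec\nu'$ if $C_\nu<C_{\nu'}$ on $J(\nu)$. This implies $\nu\cx\nu'$. The relation $\prec$ is open in both arguments, since $\nu_m\to\nu$ implies that $C_{\nu_m}\to C_\nu$ uniformly and $J(\nu_m)\to J(\nu)$. We make two observations.

(1) Let $(\mu_s)$ be a $\prec$-increasing family indexed by an open interval. If $\nu_m\to\mu_s$ and $s'<s<s''$, then eventually $\mu_{s'}\prec\nu_m\prec\mu_{s''}$. So $\Psi$ is continuous at $\mu_s$ whenever the monotone function $s\mapsto\Psi(\mu_s)$ is continuous at $s$. This holds for all but countably many $s$.

(2) Let $(p(s),q(s))$ be an affine path in $S_n\times S_n$, with $p(0)=q(0)$ and $p(s)\ne q(s)$ for $s>0$. Then $\mu_s=\nu(p(s),q(s))$ is $\prec$-increasing for $s\ge0$. To see this, let $0\le s<s'$. Each ratio $q_i(s)/p_i(s)$ is a convex combination of $1$ and $q_i(s')/p_i(s')$, with positive weight on $1$. So $J(\mu_s)$ lies in the interior of $J(\mu_{s'})$. As $C_{\mu_s}(t)=\sum_i|q_i(s)-tp_i(s)|$ is convex in $s$, for $t\in J(\mu_s)$ we get
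\[
C_{\mu_s}(t)\le(1-s/s')\,|1-t|+(s/s')\,C_{\mu_{s'}}(t)<C_{\mu_{s'}}(t).
\]

Now take distinct positive probability vectors $p,\hat q$. Put $q(s)=p+s(\hat q-p)$ and $\mu_s=\nu(p,q(s))$, for $s$ in an interval $[0,\bar s)$ with $\bar s>1$. Every finitely supported law of mean one, other than $\mu_0=\delta_1$, has the form $\mu_1$. Fix $s_0\in\{0,1\}$. We will place $\mu_{s_0}$ in an instance of \eqref{eq:Reps} in which all the other limiting laws are continuity points.

Replace $p$ and $\hat q$ by $r+1$ consecutive copies of themselves, divided by $r+1$. This does not change $\mu_s$. For $s_1\in(s_0,\bar s)$ and $j\in[r]$, let $h_j$ be the restriction of $q(s_1)-q(s_0)$ to the $j$th copy. Each $q^I=q(s_0)+h_I$ is a positive probability vector, and
\[
\nu(p,q^I)=\Bigl(1-\frac{|I|}{r+1}\Bigr)\mu_{s_0}+\frac{|I|}{r+1}\,\mu_{s_1}.
\]
For $I\ne\emptyset$ this family is $\prec$-increasing in $s_1$, by (2). By (1) we can fix $s_1$ so that all these laws are continuity points of $\Psi$.

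Next, for any $I$, consider the set of $p'$ for which $\nu(p',q^I)$ is a discontinuity point of $\Psi$. It is Borel, since the discontinuity set of a function on a metric space is $F_\sigma$. By (1) and (2) it meets each ray from $q^I$ in a countable set, so it is Lebesgue null. Fix $p'$ outside these finitely many null sets.

Let $t_m\to s_0$ be any sequence such that, for each $m$, either $t_m=0$ or $\mu_{t_m}$ is a continuity point. By \eqref{eq:approx}, and because $\nu^\epsilon(p,p)=\delta_1$, there are $\epsilon_m\to0$ with
\[
\Psi(\nu^{\epsilon_m}(p,q(t_m)))-\Psi(\mu_{t_m})\to0.
\]
Apply \eqref{eq:Reps} with $q=q(t_m)$ and $\epsilon=\epsilon_m$, for large $m$. By \eqref{eq:approx}, every other term converges to a limit that does not depend on the sequence. Hence $\Psi(\mu_{t_m})$ also converges to such a limit.

For $s_0=1$, the one-sided limits of $s\mapsto\Psi(\mu_s)$ therefore agree, and (1) gives continuity at $\mu_1$. For $s_0=0$, we get $\Psi(\mu_s)\to\Psi(\delta_1)=0$ as $s\downarrow0$. If $\nu_m\to\delta_1$ and $s>0$, then eventually $\nu_m\prec\mu_s$, so $0\le\Psi(\nu_m)\le\Psi(\mu_s)$. Thus $\Psi$ is continuous at $\delta_1$.
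\end{proof}

It follows that $E$ is continuous, and we may let $\epsilon\to0$ in \eqref{eq:Reps}. Whenever $h_1,\dots,h_r$ have disjoint supports that leave out at least one cell,
\begin{equation}\label{eq:Rd}
\Delta_{h_1}\cdots\Delta_{h_r}E(p,q)\ \text{ does not depend on }p.
\end{equation}
Here the differences act on $q$.

\subsection{The Logarithmic Term}

\begin{lemma}\label{lem:log}
There is $a\in\R$ such that, for all $n>r$, $p\in S_n$, $q\in(0,\infty)^n$ and $\xi_1,\dots,\xi_r>0$,
\[
\Delta_{\xi_1e_1}\cdots\Delta_{\xi_re_r}\Bigl(E(p,q)-a\log\sum_iq_i\Bigr)=0,
\]
where $e_j$ is the $j$th coordinate vector.
\end{lemma}
\begin{proof}
Consider $\Delta_{\xi_1e_1}\cdots\Delta_{\xi_re_r}E(p,q)$. By \eqref{eq:Rd} we may take $p$ proportional to $q$ on the cells $i>r$, and then merge these cells. So this quantity is a continuous function $T(Z;u,\xi)$ of $Z=\sum_iq_i$, $u=(q_1,\dots,q_r)$ and $\xi$ alone. It is defined for $Z>\sum_ju_j$.

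\emph{Step 1: $T$ does not depend on $u$.} Fix $u_j,\xi_j$ for $j\ge2$, and put $U=\sum_{j\ge2}u_j$. Write $t(Z,v,\zeta)$ for the value of $T$ at $u_1=v$, $\xi_1=\zeta$. Increasing the first cell in two stages gives, for $Z>v+U$,
\begin{equation}\label{eq:A}
t(Z,v,\zeta+\zeta')=t(Z,v,\zeta)+t(Z+\zeta,v+\zeta,\zeta').
\end{equation}
Next split the first cell into two cells with $q$-masses $v,v'$ and with $p$-masses in the same proportion. Multiplying both $q$-masses by $1+\kappa$, $\kappa>0$, has the same effect as doing so to the merged cell. We can also multiply them one after the other, each time counting the untouched cell among the cells $i>r$. For $Z>v+v'+U$ this gives
\begin{equation}\label{eq:B}
t(Z,v+v',\kappa(v+v'))=t(Z,v,\kappa v)+t(Z+\kappa v,v',\kappa v').
\end{equation}

Fix $Z>U$ and $\zeta>0$. Define $\chi(s)=t(Z,\zeta/(e^s-1),\zeta)$ on the half-line $s>\log(1+\zeta/(Z-U))$. For such $s$ and an integer $m\ge1$, put
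\[
\kappa=e^s-1,\qquad v_0=\frac{\zeta}{e^{ms}-1},\qquad v_i=e^{is}v_0 .
\]
Then $\sum_{i<m}v_i=\zeta/\kappa$ and $\kappa\sum_{l<i}v_l=v_i-v_0$. Iterating \eqref{eq:A} gives the first equality below, and iterating \eqref{eq:B} gives the second:
\[
\chi(ms)=\sum_{i=0}^{m-1}t(Z+v_i-v_0,\,v_i,\,\kappa v_i)=\chi(s).
\]
So $\chi(s)=\chi(s')$ whenever $s/s'$ is rational, and $\chi$ is constant by continuity. The same argument applies to every $u_j$. Any two allowed vectors $u$ can be lowered to their coordinatewise minimum, one coordinate at a time. Hence $T=\tau(Z;\xi)$ for a function $\tau$ defined for all positive $Z$ and $\xi_j$. Rescaling $q$ shows that
\begin{equation}\label{eq:tau}
\tau(cZ;c\xi)=\tau(Z;\xi),\qquad c>0.
\end{equation}

\emph{Step 2: identification of $\tau$.} For $0<A<B$ and $Z\in(A,B)$, let
\[
g(Z)=\Psi\Bigl(\frac{B-Z}{B-A}\,\delta_A+\frac{Z-A}{B-A}\,\delta_B\Bigr).
\]
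Suppose that $Z+\sum_j\xi_j<B$. From the atom at $A$, split off $r$ cells with $p_j=\xi_j/(B-A)$ and $q_j=Ap_j$. Adding $\xi_j$ to $q_j$ moves the $j$th cell from ratio $A$ to ratio $B$. Hence
\[
\tau(Z;\xi)=\Delta_{\xi_1}\cdots\Delta_{\xi_r}g(Z).
\]
By \eqref{eq:tau}, the function $g(cZ)-g(Z)$ has vanishing $r$th differences on the interval where it is defined. So the distribution $V=Z^rg^{(r)}$ satisfies $V(c\,\cdot)=V$ there. Differentiating at $c=1$ gives $ZV'=0$, so $V$ is constant. Therefore $g$ is $a\log Z$ plus a polynomial of degree less than $r$, and
\[
\tau(Z;\xi)=a\,\Delta_{\xi_1}\cdots\Delta_{\xi_r}\log Z
\]
on this range. The $r$th differences of the logarithm are nonzero, so nested intervals $(A,B)$ give the same $a$. Let $A\to0$ and $B\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}(i)}\label{ss:poly}
Put $\Lambda(\nu)=\Psi(\nu)-a\log Z(\nu)$. For $n>r$, consider the symmetric function $L_n(w)=\Lambda(\frac1n\sum_{i=1}^n\delta_{w_i})$. Apply Lemma~\ref{lem:log} with $p_i=1/n$ and $q_i=w_i/n$. It shows that every mixed difference of $L_n$ in $r$ distinct variables vanishes; negative increments are covered by exchanging endpoints. Inclusion--exclusion then gives
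\[
L_n(w)=\sum_{I\subset[n],\ |I|\le k}\Bigl(\prod_{i\in I}\Delta_{(w_i-1)e_i}\Bigr)L_n(1,\dots,1).
\]
By symmetry, the term indexed by $I$ depends only on the multiset $\{w_i:i\in I\}$.

Let the $w_i$ lie in a finite set $W$, and let $n_v$ of them equal $v\in W$. The sum is then a fixed linear combination of the products $\prod_v\binom{n_v}{\alpha_v}$ with $\sum_v\alpha_v\le k$. So, on the laws on $W$ whose weights have denominator $n$, $\Lambda$ agrees with a polynomial of degree at most $k$ in the weights. Such a polynomial on the simplex is determined by its values at the points with denominator $r+1$. It is therefore the same polynomial for all multiples $n$ of $r+1$. By Lemma~\ref{lem:cont}, $\Lambda$ equals this polynomial on all laws on $W$.

Homogenize the polynomial to degree $k$ and apply the polarization formula. We obtain $\Lambda(\nu)=\int F\,\dd\nu^{\otimes k}$ for laws on $W$, where
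\begin{equation}\label{eq:pol}
F(w_1,\dots,w_k)=\frac1{k!}\sum_{\emptyset\ne I\subset[k]}(-1)^{k-|I|}\,|I|^k\,\Lambda\Bigl(\frac1{|I|}\sum_{i\in I}\delta_{w_i}\Bigr).
\end{equation}
This formula does not involve $W$. It defines a symmetric function, which is continuous by Lemma~\ref{lem:cont}. Its coefficients sum to one, $\Lambda(\delta_1)=0$, and dilation by $c$ lowers $\Lambda$ by $a\log c$. So \eqref{eq:hom} holds.

We have proved \eqref{eq:rep} for finitely supported laws. For a general $\nu$, partition $J(\nu)$ into short intervals. Form $\nu^-$ by moving the mass of each interval to its barycenter. Form $\nu^+$ by moving it to the two endpoints, keeping its mean. Then $\nu^-\cx\nu\cx\nu^+$, and $\nu^\pm\to\nu$ as the mesh tends to zero. The right side of \eqref{eq:rep} is continuous. So \eqref{eq:rep} holds at $\nu$ if $\Psi$ is continuous, and also if $\Psi$ is monotone in the convex order.

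The constant $a$ is unique because $\log Z$ is not a polynomial on the segment from $\delta_1$ to $\delta_2$. Then \eqref{eq:pol} determines $F$.

Conversely, assume \eqref{eq:rep}. The term $a\log Z_\gamma$ in \eqref{eq:rep2} cancels from every increment. Each of the two remaining terms is estimable with $k$ density queries, and so is their difference. \qed

\subsection{Proof of Theorem~\ref{thm:class}(ii)}
\emph{Necessity.} Functions separated for density queries are also separated for score queries, so \eqref{eq:rep} holds. In particular $\Psi$ is now continuous under weak convergence with supports in a fixed compact subset of $(0,\infty)$.

Let $n\ge2$ and $\ell=1/(2r+2)$. Let $\chi_{ij}(\theta^{(1)})$ be a smooth cutoff that equals $1$ within distance $2j\ell$ of $[3i,3i+1]$ and vanishes beyond distance $(2j+1)\ell$. Fix $s\in\R^n$ and put $\phi_j=\sum_is_i\chi_{ij}$ for $j\in[r]$. The gradients of these functions have disjoint supports, and every $\phi_j$ equals $s_i$ on the support of $b_i$. Apply \eqref{eq:R} with $\rho=\gamma_p^\epsilon$, $\rho'=\gamma_{p'}^\epsilon$ and $\gamma=\gamma_q^\epsilon$, where $q_i=e^{y_i}$. Letting $\epsilon\to0$ shows that $\Delta_s^rE(p,e^y)$ does not depend on $p$, where the differences act on $y$. The same is true with $\Lambda$ in place of $\Psi$, because $Z(\nu(p,q))$ does not depend on $p$.

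Define
\[
L(p,x)=\Lambda\Bigl(\sum_ip_i\delta_{e^{x_i}}\Bigr),\qquad K(p,x)=\Delta_s^rL(p,x),
\]
with differences in $x$. Then $K(\cdot,x)$ is a polynomial of degree at most $k$ on the closed simplex. Adding a constant to all the $x_i$ does not change $K$. We have just shown that $K(p,y-\log p)$ does not depend on $p\in S_n$. Therefore
\[
K(p,x)=K(\Theta_xp,0),\qquad(\Theta_xp)_i=\frac{p_ie^{x_i}}{\sum_lp_le^{x_l}} .
\]
Take $x=Re_1$ and let $R\to\infty$. For every $p\in S_n$ we get $K(p,x)\to K(e_1,0)$. This limit is zero, since $L(e_1,x)=-ax_1$ and $r\ge2$. The degrees are bounded, so the convergence is uniform in $p$. But $\Theta_x$ is a bijection of $S_n$, so $\sup_p|K(p,x)|$ does not depend on $x$. Hence $K=0$.

As $s$ was arbitrary, $L(p,\cdot)$ is a polynomial of total degree at most $k$. By \eqref{eq:pol}, so is $\tilde F(x)=F(e^{x_1},\dots,e^{x_k})$.

\emph{Sufficiency.} By \eqref{eq:hom}, the polynomial $H(x)=\tilde F(x)+\frac ak\sum_ix_i$ is unchanged by a common shift of the $x_i$. So it is a polynomial of degree at most $k$ in the differences $x_i-x_1$. Moreover $D=a\,\KL+\E H(x_1,\dots,x_k)$, where $x_i=\log(\gamma/\rho)(\theta_i)$ and the $\theta_i\sim\rho$ are independent. For $U$ uniform on $[0,1]$,
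\[
\log\gamma(\theta')-\log\gamma(\theta)=\E\bigl[(\theta'-\theta)\cdot\nabla\log\gamma(\theta+U(\theta'-\theta))\bigr].
\]
So one score query estimates a difference $x_i-x_1$. With $\theta\sim\rho$ and $\theta'\sim\rho'$, one query also estimates an increment of $\KL$, up to a known constant. Using an independent $U$ for each factor, $k$ queries estimate the mean of any monomial of $H$. These estimators are integrable, because the score grows at most linearly and $\rho,\rho'$ have all moments. Estimable functionals form a vector space, so the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:class}(iii)}
For $\nu_t=(1-t)\nu_0+t\nu_1$, the symmetry of $F$ gives
\begin{equation}\label{eq:der}
\frac{\dd}{\dd t}\Lambda(\nu_t)=k\int F_{\nu_t}\,\dd(\nu_1-\nu_0).
\end{equation}
Suppose that all $F_\nu$ are convex and that $\nu_0\cx\nu_1$. Then \eqref{eq:der} is nonnegative and $Z(\nu_0)=Z(\nu_1)$, so $\Psi(\nu_0)\le\Psi(\nu_1)$. Conversely, data processing gives
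\[
\Lambda\bigl((1-t)\nu+t\delta_{(u+v)/2}\bigr)\le\Lambda\bigl((1-t)\nu+\tfrac t2(\delta_u+\delta_v)\bigr).
\]
Differentiating at $t=0$ shows that the continuous function $F_\nu$ is midpoint convex, hence convex. \qed

\section{Proofs for the Uniqueness of the KL Divergence}\label{app:KL}
We keep the notation $\Lambda(\nu)=\int F\,\dd\nu^{\otimes k}$. We use Markov's inequality \cite[Section 5.1]{BE} in the following form: a real polynomial $Q$ of degree at most $k$ satisfies
\begin{equation}\label{eq:markov}
|Q'(0)|\le k^2\Bigl(\max_{[0,1]}Q-\min_{[0,1]}Q\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dich}}
Every $F_\nu$ is convex, by Theorem~\ref{thm:class}(iii). We distinguish two cases.

\emph{Case 1: every $F_\nu$ is nonincreasing.} By \eqref{eq:der}, $\Lambda$ is nonincreasing in the usual stochastic order. Since $\Lambda(\delta_c)=-a\log c$, we have $a\ge0$. For $u<v$, put
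\[
Q(t)=\Lambda((1-t)\nu+t\delta_u)-\Lambda((1-t)\nu+t\delta_v).
\]
In the stochastic order, the second law lies between the first law and its dilation by $v/u$. So $0\le Q\le a\log(v/u)$ on $[0,1]$. Also $Q'(0)=k(F_\nu(u)-F_\nu(v))$. By \eqref{eq:markov},
\begin{equation}\label{eq:lip}
0\le F_\nu(u)-F_\nu(v)\le ak\log(v/u).
\end{equation}

Let $\nu$ be the law of $\dd\pi/\dd\rho$ under $\rho$, and define $g$ by $\log g=\int\log w\,\dd\nu=-\KL[\rho\Vert\pi]$. Then $D-a\,\KL=\Lambda(\nu)-\Lambda(\delta_g)$. With $\nu_t=(1-t)\delta_g+t\nu$, equation \eqref{eq:der} gives
\[
D-a\,\KL=k\int_0^1\!\!\int\bigl(F_{\nu_t}(w)-F_{\nu_t}(g)\bigr)\,\dd\nu(w)\,\dd t .
\]
By \eqref{eq:lip}, the integrand lies between $-ak(\log(w/g))_+$ and $ak(\log(w/g))_-$. The positive and negative parts of $\log(w/g)$ both have mean $\frac12\int|\log(w/g)|\,\dd\nu$. The Cauchy--Schwarz inequality now gives (I).

\emph{Case 2: some $F_\nu$ is not nonincreasing.} Fix such a $\nu$. By convexity,
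\begin{equation}\label{eq:grow}
\liminf_{R\to\infty}F_\nu(R)/R>0.
\end{equation}
The polynomial $Q(t)=\Lambda((1-t)\nu+t\delta_R)$ has $Q'(0)=k(F_\nu(R)-\Lambda(\nu))$. By \eqref{eq:markov} there is $c_1>0$ such that, for every large $R$, some law $\mu_R=(1-t_R)\nu+t_R\delta_R$ satisfies $|\Lambda(\mu_R)|\ge2c_1R$.

Let $b=\min J(\nu)$. The support and the mean of $\mu_R$ lie in $[b,R]$, so $\Psi(\mu_R)-\Lambda(\mu_R)=O(\log R)$. As $\Psi\ge0$, we get $\Psi(\mu_R)\ge c_1R$ for large $R$. After dilation to mean one, $\mu_R$ is supported in $[1/L,L]$, where $L=R/b$. It is then dominated in the convex order by every two-point law $\mu$ of mean one with atoms outside $(1/L,L)$. So there are $c>0$ and $L_0>1$ such that $\Psi(\mu)\ge cL$ for all $L\ge L_0$ and all such $\mu$.

Given a bounded pair, put $\epsilon=1-\TV(\rho,\pi)$, $L=1/\epsilon-1$ and $A=\{\dd\pi/\dd\rho>1\}$. Then $\rho(A)+\pi(A^c)=\epsilon$. If $L\ge L_0$, we have $\pi(A)/\rho(A)\ge L$ and $\pi(A^c)/\rho(A^c)\le1/L$. Data processing under the indicator of $A$ gives $D[\rho\Vert\pi]\ge cL$. If $L<L_0$, we use $D\ge0$. This proves (II) with $C=c(1+L_0)$.

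On products, both $\KL$ and the variance in (I) are additive. Also
\[
1-\TV(\rho^{\otimes n},\pi^{\otimes n})\le\Bigl(\int\sqrt{\dd\rho\,\dd\pi}\Bigr)^n,
\]
and the integral is less than one if $\rho\ne\pi$. This gives the two growth statements, which in turn show that (I) and (II) exclude each other. \qed

\subsection{Proof of Theorem~\ref{thm:KL}}
Statement (a) implies the others, by Theorem~\ref{thm:class} with $k=1$ and $F(w)=-a\log w$, and by the additivity of $\KL$. For the converses it is enough to show $D=a\,\KL$, since $D\ge0$ then forces $a\ge0$.

\emph{(b) implies (a).} For $k=1$, \eqref{eq:hom} gives $F(w)=-a\log w$.

\emph{(c) implies (a).} By Theorem~\ref{thm:class}(ii), $\tilde F(x)=F(e^{x_1},\dots,e^{x_k})$ is a polynomial. So each $F_\nu(w)$ is a polynomial in $\log w$. This rules out \eqref{eq:grow}, so we are in Case 1 above. By \eqref{eq:lip}, the polynomial $x\mapsto F_\nu(e^x)$ is Lipschitz on $\R$, hence affine. Thus
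\[
\int\partial_1^2\tilde F(x,\log w_2,\dots,\log w_k)\,\dd\nu^{\otimes(k-1)}=0
\]
for all $x$ and $\nu$. The integrand is symmetric in $w_2,\dots,w_k$, so polarization gives $\partial_1^2\tilde F=0$. Hence $\tilde F$ is symmetric and affine in each variable, that is, a linear combination of elementary symmetric polynomials. These have distinct degrees on the diagonal, where $\tilde F(x,\dots,x)=-ax$ by \eqref{eq:hom}. So $\tilde F=-\frac ak\sum_ix_i$, and $D=a\,\KL$.

\emph{(d) implies (a).} When $n$ is a power of two, $D[\rho^{\otimes n}\Vert\pi^{\otimes n}]=nD[\rho\Vert\pi]$. This excludes case (II) of Theorem~\ref{thm:dich}. Case (I) gives $nD[\rho\Vert\pi]=an\,\KL[\rho\Vert\pi]+O(\sqrt n)$. Divide by $n$ and let $n\to\infty$. \qed

\section{Proofs for Special Families and Gradient Flows}\label{app:cons}

\subsection{Proof of Proposition~\ref{prop:f}}
For $1\le j\le k$ and independent weights $w_i=\gamma(\theta_i)/\rho(\theta_i)$ with $\theta_i\sim\rho$,
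\begin{equation}\label{eq:mono}
\int\rho^j\bar\gamma^{1-j}\,\dd\theta=\E\bigl[w_1^{1-j}w_2\cdots w_j\bigr].
\end{equation}
So \eqref{eq:f} is sufficient for $k$ density queries.

For necessity put $G(z)=f(z)/z$, so that $\Psi(\nu)=\int G(Z(\nu)/w)\,\dd\nu(w)$. Fix $u,v>0$ and let $\sigma=\delta_u+\delta_v-2\delta_{(u+v)/2}$. This measure has zero mass and zero mean. Take any compact interval of positive values of $Z$. On it there is a family $\nu_Z\in\M$, affine in $Z$, such that $\nu_Z$ has mean $Z$ and gives mass at least $2\eta>0$ to $(u+v)/2$. To construct it, take $\eta$ small and put the remaining mass on one small and one large atom. Then
\[
\eta\int G(Z/w)\,\dd\sigma(w)=\Psi(\nu_Z+\eta\sigma)-\Psi(\nu_Z).
\]
By \eqref{eq:rep}, the right side is a polynomial in $Z$ of degree at most $k-1$.

Suppose first that $G$ is smooth, and put $V(z)=z^kG^{(k)}(z)$. Differentiating $k$ times at $Z=1$ gives $\int V(1/w)\,\dd\sigma(w)=0$ for all $u,v$. So $w\mapsto V(1/w)$ is affine, that is, $G^{(k)}(z)=\alpha z^{-k}+\beta z^{-k-1}$. Hence
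\[
G\in\operatorname{span}\{z^{-1},\log z,1,z,\dots,z^{k-1}\}.
\]
If $G$ is only continuous, apply this to its mollifications $\int G(cz)\omega(c)\,\dd c$ with $\omega\in C_c^\infty(0,\infty)$. They inherit the polynomial property, and the finite-dimensional span is closed under locally uniform limits. This proves \eqref{eq:f}.

Finally, suppose that $D_f$ is normalization-free with $k$ score queries. Then \eqref{eq:f} holds. If its polynomial part has degree $j\ge2$, then symmetrizing \eqref{eq:mono} shows that the unique $F$ has $F(w,1,\dots,1)\sim(c_j/k)\,w^{1-j}$ as $w\to0$. This is not a polynomial in $\log w$, which contradicts Theorem~\ref{thm:class}(ii). So $D_f=a\,\KL$. The converse follows from the same theorem. \qed

\subsection{Proof of Proposition~\ref{prop:B}}
Every $\sigma\in C_c^\infty$ with zero integral is a multiple of a difference of two elements of $\Pb$. So $B_\Phi$ is normalization-free if and only if $G_\sigma(\gamma)=\int\sigma\,\Phi'(\bar\gamma)\,\dd\theta$ is estimable for all such $\sigma$.

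For sufficiency, note that $\int\sigma\log\bar\gamma=\int\sigma\log\gamma$ needs one query. The term $\int\sigma\bar\gamma^{-j}=Z_\gamma^j\int\sigma\gamma^{-j}$ is a product of $j+1$ integrals, and each is estimated by one independent query.

For necessity, fix $u,v,Z,\xi>0$. Let $B_1$ be a sufficiently small ball about the origin. Then there are $\gamma\in\Gamma$ and a smooth $h_0$, supported in the unit ball, such that $\gamma$ and $\gamma+h_0$ are positive, both have mass $Z$, and they equal $u$ and $v$ respectively on $B_1$. Outside the closed unit ball, choose a ball $B_2$ and nonnegative $h_1,\dots,h_k\in C_c^\infty$ of mass $\xi$, with $B_2$ and the supports pairwise disjoint. Take $\sigma$ supported in $B_1\cup B_2$ with $\int_{B_1}\sigma=1=-\int_{B_2}\sigma$. For $I\subset[k]$,
\[
G_\sigma(\gamma+h_0+h_I)-G_\sigma(\gamma+h_I)=\Phi'\Bigl(\frac{v}{Z+|I|\xi}\Bigr)-\Phi'\Bigl(\frac{u}{Z+|I|\xi}\Bigr).
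\]
Apply Lemma~\ref{lem:cancel} to the $k+1$ functions $\log(1+h_j/\gamma)$, and put $G(z)=\Phi'(1/z)$. We find that $Z\mapsto G(Z/v)-G(Z/u)$ has vanishing $k$th differences, so it is a polynomial of degree at most $k-1$. For smooth $G$, differentiating $k$ times at $Z=1$ shows that $z^kG^{(k)}(z)$ is constant. Hence $G\in\operatorname{span}\{\log z,1,z,\dots,z^{k-1}\}$. The general case follows by mollification, as in the previous proof. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}
Take separated functions $\phi_j$, and put $\Xi_\rho=\sum_I(-1)^{|I|}\psi_{\rho,\bar\gamma_I}$. By Lemma~\ref{lem:cancel} and linearity, $\mathcal A_\rho\Xi_\rho$ vanishes at every point. So $\Xi_\rho$ is constant for each $\rho\in\Pb$. The segment $\rho_t=(1-t)\rho+t\rho'$ lies in $\Pb$, and
\[
\frac{\dd}{\dd t}\sum_I(-1)^{|I|}D[\rho_t\Vert\bar\gamma_I]=\int\Xi_{\rho_t}(\rho'-\rho)\,\dd\theta=0 .
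\]
This proves \eqref{eq:R}. By Appendix~\ref{app:class}, $D$ has the form in Theorem~\ref{thm:class}(i) or (ii), according to the type of query. It is therefore normalization-free. \qed

\subsection{Proof of Proposition~\ref{prop:local}}
As in the previous proof, it is enough to establish \eqref{eq:R} for simple data. For $t\in\R^r$, put
\[
\gamma_t=\gamma\exp\Bigl(\sum_jt_j\phi_j\Bigr),\qquad g(t)=D[\rho\Vert\bar\gamma_t]-D[\rho'\Vert\bar\gamma_t].
\]
Fix $t^0\in[0,1]^r$. Let $S$ be the increasing diffeomorphism of the first coordinate that pushes $\bar\gamma_{t^0}$ forward to $\N$. Then
\[
S\#\rho=\N\cdot\frac{\rho}{\bar\gamma_{t^0}}\circ S^{-1},\qquad
S\#\bar\gamma_t\propto\N\exp\Bigl(\sum_j(t_j-t_j^0)\,\phi_j\circ S^{-1}\Bigr).
\]
Since the data are simple, $S\#\rho$ and $S\#\rho'$ lie in $\Pb$, and the functions $\phi_j\circ S^{-1}$ lie in $C_b^\infty$. These functions are still separated. The last expression lies in $\Gamma_{m,\eta}$ for $t$ in a neighborhood of $t^0$.

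A ratio divergence is unchanged when $S$ is applied to both arguments. So, by Lemma~\ref{lem:cancel}, the alternating sum of $g$ over the corners of any coordinate box in that neighborhood is zero. By compactness, every box of a fine enough grid on $[0,1]^r$ lies in one such neighborhood. Adding over the grid leaves the alternating sum over the corners of $[0,1]^r$, which gives \eqref{eq:R}. \qed

\end{document}
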